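\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\wR}{\widetilde{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\conv}{conv}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\title{Sharp Tradeoff Theorems for\\ Tilted Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tilted empirical risk minimization (TERM) uses one parameter, the tilt, to move between the min-loss, the average loss and the max-loss. The main theorem of Li, Beirami, Sanjabi and Smith asserts that, for generalized linear models, moving the training tilt $t$ towards $\tau$ always lowers the $\tau$-tilted loss. We show that this holds in dimension one but fails for every such model in higher dimension, and we replace it by three sharp results. First, the exact tradeoff extends to nondegenerate minima of all smooth losses, for $\tau$ in an explicit window around $t$ whose threshold is optimal. Second, for generalized linear models a H\"older version holds at any distance from $\tau$ for all $t\ge0$, with optimal exponent $1/2$ for finite $\tau$ and $1/4$ for the max-loss. Third, for $N$ strongly convex losses with bounded gradients and bounded spread, a tilted loss moves in the wrong direction by a total of $O(\sqrt{\log\log N})$ over $t\ge0$, in any dimension. One planar dataset attains this order for every $\tau$ at once.
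\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical risk minimization fits a parameter $\theta\in\R^d$ by minimizing the average of the losses $f_i(\theta)=f(x_i;\theta)$, $i\in[N]$. When the average is a poor summary, because of outliers or underserved subgroups, TERM \cite{term} minimizes instead
\begin{equation}
\wR(t;\theta):=\frac1t\log\Big(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\Big).
\end{equation}
The limits $t\to-\infty,0,+\infty$ are the min-loss, the average loss and the max-loss. We write $\theta_t$ for a minimizer and $\dot\theta_t$ for its derivative in $t$.

One often trains with a tilt $t$ and evaluates with another tilt $\tau$. The main theorem of Li et al.\ \cite[Theorem 1]{term} addresses this situation for generalized linear models (GLMs), meaning losses $f_i(\theta)=A(\theta)-\theta^\top T_i$ with $A$ smooth and strongly convex. Under a strict saddle condition, it asserts that
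\begin{equation}\label{eq:claim}
\sgn\frac{\partial}{\partial t}\wR(\tau;\theta_t)=\sgn(t-\tau)
\end{equation}
for all $t,\tau\in\R$. Their tradeoffs between the average loss and the max- or min-loss are deduced from \eqref{eq:claim}.

The last step of their proof treats a product of three positive definite matrices as having a positive quadratic form. This can fail when the matrices do not commute. Three examples show what is at stake.

\textit{(a) A GLM on the line:} If $d=1$, the matrices are scalars, and \eqref{eq:claim} is correct whenever $\theta_t\ne0$.

\textit{(b) A GLM in the plane:} Let $A(\theta)=|\theta|^2/2$, with $T_1=(99,1)$, $T_2=(100,-5)$ and $T_3=(101,4)$. Every assumption of \cite{term} holds (Appendix~\ref{app:notation}). We have $\theta_0=(100,0)$ and $\dot\theta_0=-\cov(T)\theta_0=-\frac{100}3(2,3)$. The unique largest loss at $\theta_0$ is $f_1$, with gradient $(1,-1)$. So the max-loss \emph{increases} at rate $100/3$, and \eqref{eq:claim} fails at $t=0$ for all large $\tau$.

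\textit{(c) Point estimation:} Let $f_i(\theta)=(\theta-x_i)^2/2$ with samples $-3,-1,-1,2,3$. These losses differ from the GLM form by the offsets $x_i^2/2$. The mean $\theta_0=0$ is already the unique minimizer of the max-loss, yet $\dot\theta_0=3/5$. Outside the GLM form, the tradeoff can therefore fail even on the line.

\textbf{Contributions.} Since \eqref{eq:claim} is false as stated, we determine the forms in which it is true. We prove it for general smooth losses in a sharp window of tilts, describe which sequences of solutions a GLM can produce, and derive a H\"older tradeoff with optimal exponents that needs no strict saddle condition (Section~\ref{sec:main}). We then find the worst-case order of the total violation of \eqref{eq:claim} for strongly convex losses (Section~\ref{sec:extended}).

\section{Tilted Solutions: Tradeoffs \& Interpretations}\label{sec:main}

We give three readings of the tradeoff here. Formal statements and proofs are in the appendix.

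\textbf{(Interpretation 1) A window in which the tradeoff is exact.} Give sample $i$ its tilted weight $w_i\propto e^{tf_i(\theta_t)}$. Three quantities, all computable from the single solution $\theta_t$, control the sign in \eqref{eq:claim}:
\begin{itemize}
\item $\rho$, the multiple correlation in the weighted regression of the losses on their gradients;
\item $\kappa$, the ratio of the extreme nonzero eigenvalues of $(\nabla^2\wR)^{-1}\cov_w(\nabla f)$;
\item $\Delta$, the largest loss minus the smallest.
\end{itemize}

\begin{theorem*}[Stated formally and proved in Appendix~\ref{app:sign}, Theorem~\ref{thm:sign}]
Let $\psi=(e^\ell-1)/\ell$ with $\ell=|\tau-t|\Delta$. For arbitrary $C^2$ losses, \eqref{eq:claim} holds at a nondegenerate local minimum with $\dot\theta_t\neq0$ whenever
\begin{equation}\label{eq:window}
\frac{\psi-1}{\psi+1}<\rho\,\frac{2\sqrt\kappa}{\kappa+1}.
\end{equation}
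Every triple $(\rho,\kappa,\ell)$ satisfying the opposite strict inequality has a counterexample.
\end{theorem*}

The window always contains a neighborhood of $\tau=t$. The theorem applies directly to least squares, logistic regression and nonconvex models. GLMs have $\rho=1$, and then \eqref{eq:window} becomes
\begin{equation}\label{eq:windowglm}
(\sqrt\kappa-1)(\sqrt\psi-1)<2 .
\end{equation}
The constant $2$ is optimal even under all the assumptions of \cite{term}. If also $\kappa=1$, as in example (a), the window is the whole real line.

\textbf{(Interpretation 2) The ordering that always survives.} Solutions of a GLM are ordered geometrically. For $A(\theta)=|\theta|^2/2$, the next result says that each later solution lies in the ball whose diameter joins the origin to any earlier one.

\begin{theorem*}[Stated formally and proved in Appendix~\ref{app:order}, Theorem~\ref{thm:order}]
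For a GLM and $0\le s\le t$, we have $\theta_t^\top(\nabla A(\theta_s)-\nabla A(\theta_t))\ge0$. Conversely, any finite sequence satisfying these inequalities strictly is followed, as closely as desired, by the solutions for some dataset.
\end{theorem*}

In such a ball, a step of size $\delta^2$ towards the origin permits a sideways step of order $\delta$. This freedom drives the lower bounds for nonnegative tilts below.

\textbf{(Interpretation 3) A tradeoff at any distance.} Define the excess loss
\[
E_\tau(t):=\wR(\tau;\theta_t)-\min_\theta\wR(\tau;\theta).
\]
Claim \eqref{eq:claim} would give $E_\tau(t)\le E_\tau(s)$ for $t$ between $s$ and $\tau$. The correct inequality has a power on the right.

\begin{theorem*}[Stated formally and proved in Appendix~\ref{app:holder}, Theorems~\ref{thm:holder} and~\ref{thm:holdersharp}]
Consider a GLM with bounded data, and let $t$ lie between $s$ and $\tau$. Then
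\[
E_\tau(t)\le C_\tau\,E_\tau(s)^{1/2}\quad\text{if }\tau<+\infty\text{ and }t\ge\min\{\tau,0\},
\qquad
E_{+\infty}(t)\le C\,E_{+\infty}(s)^{1/4},
\]
with constants independent of $N$, $d$, $s$ and $t$. Both exponents are optimal, and the condition on $t$ cannot be dropped.
\end{theorem*}

\section{The Tradeoff Extended: Total Reversal Along the Path}\label{sec:extended}

We now allow arbitrary strongly convex losses and add up all violations of \eqref{eq:claim} over nonnegative tilts. The \emph{total reversal} is
\begin{equation}
\Rev(\tau):=\int_0^\infty\Big[\sgn(\tau-t)\,\frac{\partial}{\partial t}\wR(\tau;\theta_t)\Big]_+dt .
\end{equation}
Thus $\Rev(+\infty)$ is the total increase of the max-loss and $\Rev(0)$ is the total decrease of the average loss. Claim \eqref{eq:claim} would make both zero. In fact they can be unbounded, but they grow very slowly with the sample size.

\begin{theorem*}[Stated formally and proved in Appendix~\ref{app:rev}, Theorems~\ref{thm:upper} and~\ref{thm:lower}]
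Let the losses be $\bmin$-strongly convex. Suppose that, along the path, their gradients have norm at most $G$ and any two losses differ by at most $B$. Then, for every $\tau\in[-\infty,+\infty]$,
\[
\Rev(\tau)\le\frac{G^2}{2\bmin}+G\sqrt{\frac{2B\log(1+\log N)}{\bmin}} .
\]
There are planar GLMs with $\bmin=1$, $G\le4$ and $B\le8$ for which $\Rev(\tau)\ge c\sqrt{\log\log N}$ for all $\tau$ simultaneously.
\end{theorem*}

The upper bound comes from a bound on the length of the solution path. It therefore also bounds the total variation of the standard deviation of the losses, and of every quantile and superquantile.

\section{Related Work}

\textbf{Tilted objectives and fairness tradeoffs.} The closest work is \cite{term}, whose implicit differentiation of the solution is our starting point. Its journal version states variance reduction for GLMs in a local form, at $t=\tau$ \cite[Theorem 3]{jmlr}, and leaves the extension beyond GLMs open. A local statement of this kind is the limit $\tau\to t$ of Theorem~\ref{thm:sign}. Aminian et al.\ \cite{aminian} study the different question of generalization for the tilted risk. In network resource allocation, Tang, Wang and Low \cite{tang} found the related phenomenon that raising a fairness parameter need not lower total throughput.

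\textbf{Products of positive operators.} Lemma~\ref{lem:angle} is the Kantorovich inequality in the angular form used by Gustafson \cite{gustafson}, and adding such angles to control a product is a classical idea. A threshold of the form \eqref{eq:windowglm} governs the positivity of symmetrized matrix products \cite{strang,nicholson}. Our part is to identify the two operators for TERM, find the exact constant $\psi$, and realize the extremal cases by datasets.

\textbf{Regularization paths.} The monotonicity in Lemma~\ref{lem:order} is the usual monotonicity of penalty paths \cite{fiacco}. Part (c) of that lemma is a Pythagorean inequality in the style of Csisz\'ar and Tops{\o}e \cite{csiszar,topsoe}. Bolte and Pauwels \cite{bolte}, strengthening an example of Torralba, constructed planar Tikhonov paths of infinite length. Our zigzag is in the same spirit, but it must come from a finite dataset of controlled size. Gupta, Balakrishnan and Ramdas \cite{gupta} proved sharp path-length bounds for gradient flow on quadratics, which likewise involve the square root of a logarithm.

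\section{Conclusion}

The tradeoff offered by TERM is exact in a computable window of tilts, well beyond GLMs. Outside that window it can reverse, and we have found the sharp H\"older exponents for one reversal and the sharp order of their sum. These two lower bounds use very unbalanced data, and the size of the reversals for typical data remains open. We also leave open whether the strict saddle condition restores a H\"older tradeoff when $t<\min\{\tau,0\}$.

\appendix
\section*{Appendix}

Appendix~\ref{app:notation} fixes the setting. Appendices~\ref{app:sign}--\ref{app:holder} prove the results of Section~\ref{sec:main}, and Appendix~\ref{app:rev} proves those of Section~\ref{sec:extended}.

\section{Notation \& Assumptions}\label{app:notation}

The parameter space is $\R^d$, with Euclidean norm $|\cdot|$, and $N\ge2$. The first three assumptions are nested.

\begin{assumption}[Smoothness]\label{as:smooth}
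Each $f_i$ is $C^2$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
Each $f_i$ is $C^2$, and $\nabla^2f_i\succeq\bmin I$ with $\bmin>0$.
\end{assumption}

\begin{assumption}[GLM]\label{as:glm}
$f_i(\theta)=A(\theta)-\theta^\top T_i$, where $A$ is $C^2$ and $0\prec\bmin I\preceq\nabla^2A\preceq\bmax I$.
\end{assumption}

\begin{assumption}[Strict saddle]\label{as:saddle}
For every $t\in\R$, the function $\wR(t;\cdot)$ attains its minimum. Its Hessian is positive definite at each local minimum and has a negative eigenvalue at every other stationary point.
\end{assumption}

A dataset is \emph{admissible} if Assumptions~\ref{as:glm} and~\ref{as:saddle} hold, and the $T_i$ span $\R^d$ and are not all equal. These are the hypotheses of \cite[Theorem 1]{term}. None of our upper bounds uses Assumption~\ref{as:saddle}.

For a tilt $\nu\in\R$ and a probability vector $w$, put
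\[
w_i(\nu;\theta):=\frac{e^{\nu f_i(\theta)}}{\sum_je^{\nu f_j(\theta)}},\qquad
m(\nu;\theta):=\sum_iw_i(\nu;\theta)f_i(\theta),\qquad
\KL(w):=\sum_iw_i\log(Nw_i).
\]
We use the following standard facts, along with $0\le\KL\le\log N$.
\begin{itemize}
\item[(F1)] $\wR(\nu;\theta)$ is the maximum over $w$ of $\sum_iw_if_i(\theta)-\KL(w)/\nu$ if $\nu>0$, and the minimum if $\nu<0$. The extremum is attained at $w(\nu;\theta)$.
\item[(F2)] $\wR(\nu;\theta)$ is nondecreasing in $\nu$ and converges uniformly in $\theta$ as $\nu\to\pm\infty$. Also, $\partial_\nu\KL(w(\nu;\theta))=\nu\operatorname{var}_{w(\nu;\theta)}(f)$.
\item[(F3)] With $w=w(\nu;\theta)$, we have $\nabla\wR=\sum_iw_i\nabla f_i$ and $\nabla^2\wR=\sum_iw_i\nabla^2f_i+\nu\cov_w(\nabla f)$.
\end{itemize}

Under Assumption~\ref{as:convex}, minimizers exist for all $t\in[-\infty,+\infty]$ by coercivity. Outside Appendix~\ref{app:sign}, $\theta_t$ is any choice of global minimizer, and $F(t):=\wR(t;\theta_t)$. On $[0,\infty)$, the minimizer is unique and is $C^1$ in $t$ by the implicit function theorem. Under Assumption~\ref{as:glm}, all stationary points and minimizers lie in the compact set
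\[
\cC:=\{\theta:\nabla A(\theta)\in\conv\{T_1,\dots,T_N\}\}.
\]

\begin{lemma}[A test for the strict saddle condition]\label{lem:saddle}
Under Assumption~\ref{as:glm}, let the data take the values $a_0,\dots,a_k$ with frequencies $p_0,\dots,p_k$. Assumption~\ref{as:saddle} holds if
\[
\gamma_j:=\min_{\theta\in\cC}\theta^\top(a_0-a_j)>0\quad(j\ge1)
\qquad\text{and}\qquad
\sum_{j\ge1}\frac{p_j}{p_0}\,\frac{|a_j-a_0|^2}{\gamma_j}<e\bmin .
\]
\end{lemma}

\begin{proof}
It suffices to show that the Hessian is positive definite on $\cC$, which is clear for $t\ge0$. For $t<0$ and $\theta\in\cC$, the total weight $W_j$ of the copies of $a_j$ is at most $(p_j/p_0)e^{-|t|\gamma_j}$. Since $|t|e^{-|t|\gamma_j}\le1/(e\gamma_j)$,
\[
|t|\operatorname{tr}\cov_w(T)\le|t|\sum_{j\ge1}W_j|a_j-a_0|^2<\bmin .
\]
Now apply (F3).
\end{proof}

In example (b) of Section~\ref{sec:intro}, take $a_0=T_3$. The sum equals $82/55+13/185<e$, so that dataset is admissible.

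\section{The Exact Tradeoff for Smooth Losses}\label{app:sign}

Here we use only Assumption~\ref{as:smooth}. Let $\theta_t$ be a stationary point of $\wR(t;\cdot)$ with $H:=\nabla^2\wR(t;\theta_t)\succ0$, continued to nearby tilts by the implicit function theorem.

Put $w=w(t;\theta_t)$ and give $\R^N$ the inner product $\langle u,v\rangle=\sum_iw_iu_iv_i$, with norm $\|\cdot\|$. Define $u\in\R^N$, $X:\R^d\to\R^N$ and $S:\R^N\to\R^N$ by
\[
u_i:=f_i(\theta_t)-m(t;\theta_t),\qquad (Xy)_i:=\nabla f_i(\theta_t)^\top y,\qquad S:=XH^{-1}X^* .
\]
The adjoint is $X^*z=\sum_iw_iz_i\nabla f_i(\theta_t)$, so stationarity reads $X^*\mathbf 1=0$. The operator $S$ is self-adjoint and positive semidefinite, with the same range as $X$. Let $P$ be the orthogonal projection onto this range. Finally, let
\[
\Psi(x):=\frac{e^x-1}{x}=\int_0^1e^{rx}\,dr,\qquad \alpha(x):=\arcsin\frac{x-1}{x+1}\quad(x\ge1),
\]
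and note that $\cos\alpha(x)=2\sqrt x/(x+1)$.

\begin{lemma}[Derivative along the path]\label{lem:deriv}
We have $\dot\theta_t=-H^{-1}X^*u$. For $\tau\in\R$, put $h=\tau-t$, $v_i=\Psi(hu_i)u_i$ and $Z=\sum_iw_ie^{hu_i}$. Then
\[
\frac{\partial}{\partial t}\wR(\tau;\theta_t)=\frac{t-\tau}{Z}\,\langle v,Su\rangle .
\]
\end{lemma}

\begin{proof}
At fixed $\theta=\theta_t$ we have $\partial_tw_i=w_iu_i$. Differentiating the stationarity equation therefore gives $H\dot\theta_t+X^*u=0$. Next, $w_i(\tau;\theta_t)=w_i(1+hv_i)/Z$, so $\nabla\wR(\tau;\theta_t)=(h/Z)X^*v$. The chain rule finishes the proof.
\end{proof}

At $\tau=t$ we have $v=u$, and $-2\langle u,Su\rangle=2\langle u,X\dot\theta_t\rangle$ is the derivative of the variance of the losses with the weights held fixed. This is the link with local variance reduction.

\begin{lemma}[Kantorovich]\label{lem:angle}
If $Q$ is self-adjoint with spectrum in $[\lambda,\kappa\lambda]$, where $\lambda>0$, then $\angle(z,Qz)\le\alpha(\kappa)$ for all $z\ne0$. Equality holds for $Q=\operatorname{diag}(1,\kappa)$ and $z=(\sqrt\kappa,1)$.
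\end{lemma}

\begin{proof}
The vector $2Qz/(\lambda(\kappa+1))$ is within distance $\|z\|\sin\alpha(\kappa)$ of $z$, which gives the bound. In the stated example, the cosine of the angle is $2\sqrt\kappa/(\kappa+1)$.
\end{proof}

If $\dot\theta_t=0$, the derivative in \eqref{eq:claim} vanishes for every $\tau$. Otherwise $Pu\ne0$, and we define $\rho:=\|Pu\|/\|u\|$, $\Delta:=\max_iu_i-\min_iu_i$, and $\kappa$ as the ratio of the extreme nonzero eigenvalues of $S$. These agree with the descriptions in Section~\ref{sec:main}, because $X^*X=\cov_w(\nabla f)$.

\begin{theorem}[Sharp window]\label{thm:sign}
\leavevmode
\begin{itemize}
\item[(a)] Suppose $\dot\theta_t\ne0$, and let $\ell=|\tau-t|\Delta$ and $\psi=\Psi(\ell)$. If \eqref{eq:window} holds, then so does \eqref{eq:claim}. Under Assumption~\ref{as:glm}, $\rho=1$ and \eqref{eq:window} is equivalent to \eqref{eq:windowglm}.
\item[(b)] Let $\rho\in(0,1]$, $\kappa\ge1$ and $\ell>0$ satisfy the strict reverse of \eqref{eq:window}. There are strongly convex quadratic losses on $\R^2$ and a tilt $\tau>0$ that have these parameters at $t=0$ and satisfy $\partial_t\wR(\tau;\theta_t)|_{t=0}>0$. If $\rho=1$, the example can be an admissible GLM.
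\end{itemize}
\end{theorem}

\begin{proof}
Put $\chi:=\arccos(\rho\cos\alpha(\kappa))$. Then \eqref{eq:window} says that $\chi+\alpha(\psi)<\pi/2$.

(a) Lemma~\ref{lem:angle}, applied on the range of $X$, gives
\[
\langle u,Su\rangle=\langle Pu,SPu\rangle\ge\rho\cos\alpha(\kappa)\,\|u\|\,\|Su\|,
\]
so $\angle(u,Su)\le\chi$.

Since $u$ has mean zero, the numbers $hu_i$ lie in an interval $[b-\ell,b]$ with $b\le\ell$. The integral formula shows that $\Psi$ is increasing and log-convex. The diagonal operator with entries $\Psi(hu_i)$ therefore has condition number at most
\[
\Psi(b)/\Psi(b-\ell)\le\Psi(\ell)/\Psi(0)=\psi .
\]
Hence $\angle(u,v)\le\alpha(\psi)$. The triangle inequality for angles gives $\langle v,Su\rangle>0$, and Lemma~\ref{lem:deriv} gives \eqref{eq:claim}.

For a GLM, $\nabla A(\theta_t)=\sum_iw_iT_i$ implies $u=X\theta_t$, so $\rho=1$. The condition becomes $\tan\alpha(\kappa)\tan\alpha(\psi)<1$, that is, $(\kappa-1)(\psi-1)<4\sqrt{\kappa\psi}$. This rearranges to $(\sqrt{\kappa\psi}-1)^2<(\sqrt\kappa+\sqrt\psi)^2$, which is \eqref{eq:windowglm}.

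(b) Use uniform weights and a large odd $N$. Consider the vector with $(N-1)/2$ entries $0$, $(N-1)/2$ entries $2\ell\sqrt{\psi/N}$, and one entry $\ell$. Let $u$ be its centering, and let $z$ be the centering of its entrywise exponential. As $N\to\infty$, $N$ times the Gram matrix of $(u,z)$ tends to
\[
\ell^2\psi\begin{pmatrix}1&1\\1&1\end{pmatrix}+\ell^2\begin{pmatrix}1&\psi\\\psi&\psi^2\end{pmatrix}.
\]
Thus $\cos\angle(u,z)\to2\sqrt\psi/(\psi+1)=\cos\alpha(\psi)$. Fix $N\ge5$ large enough that $u$ has range $\ell$ and $\pi/2<\chi+\angle(u,z)<\pi$.

In the space of mean-zero vectors, choose a plane at angle $\arccos\rho$ to $u$. By Lemma~\ref{lem:angle}, there is a positive semidefinite $S$ with this plane as its range, with nonzero eigenvalues $1$ and $\kappa$, that turns the projection of $u$ by exactly $\alpha(\kappa)$. Then $\angle(u,Su)=\chi$. Conjugate $S$ by an isometry of the mean-zero space fixing $u$, so that $u$ lies between $Su$ and $z$ in a common plane. Now $\angle(z,Su)=\chi+\angle(u,z)$, so $\langle z,Su\rangle<0$.

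Write $S=XX^*$ with $(Xy)_i=g_i^\top y$ and $g_i\in\R^2$. The $g_i$ have mean zero. For the losses
\[
f_i(\theta)=|\theta|^2/2+g_i^\top\theta+u_i
\]
we have $\theta_0=0$ and $H=I$, and $\tau=1$ gives the prescribed parameters. The vector $v=e^u-\mathbf 1$ is a positive multiple of $z$ plus a constant. By Lemma~\ref{lem:deriv}, the derivative is positive.

If $\rho=1$, write $u=Xy$ and take instead $A=|\theta|^2/2$, $T_i=cy-g_i$ and $\tau=1/c$, with $c>0$. At $\theta_0=cy$ the gradients are $g_i$ and the centered losses are $cu$, so the parameters and the sign are unchanged. Here $\chi>0$, so the range of $X$ is spanned by $u$ and $z$. Hence the $T_i$ take three affinely independent values, one for each value of $u_i$. Let $a_0$ be the one with smallest $u_i$. On $\cC$, as $c\to\infty$,
\[
\theta^\top(a_0-T_i)=c\,(u_i-\min\nolimits_ju_j)+O(1).
\]
Lemma~\ref{lem:saddle} gives admissibility for large $c$.
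\end{proof}

\section{The Ordering of Tilted Solutions}\label{app:order}

Define $L(t):=m(t;\theta_t)$ and $K(t):=\KL(w(t;\theta_t))$ for real $t$, and $L(+\infty):=F(+\infty)$. By (F1), $F(t)=L(t)-K(t)/t$ for $t\neq0$.

\begin{lemma}[Monotone quantities]\label{lem:order}
Under Assumption~\ref{as:convex}, $L$ is nondecreasing on $\R$ and tends to $L(+\infty)$ as $t\to+\infty$. Moreover:
\begin{itemize}
\item[(a)] For $t\ge0$, $L'(t)\ge t\bmin|\dot\theta_t|^2$ and $K'(t)=tL'(t)$.
\item[(b)] For $t<s<0$, $0\le(K(t)-K(s))/|t|\le L(s)-L(t)$.
\item[(c)] If $0\le s\le t<\infty$, or if $s\in\R$ and $t=+\infty$, then
\[
L(s)+\frac{\bmin}2|\theta_t-\theta_s|^2\le\sum_iw_i(s;\theta_s)f_i(\theta_t)\le L(t).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the notation of Appendix~\ref{app:sign}, the total derivative of $w_i(t;\theta_t)$ is $w_iz_i$, where $z=u+tX\dot\theta_t$. Put $\bar H=\sum_iw_i\nabla^2f_i(\theta_t)$. Differentiating the stationarity equation gives $X^*z=-\bar H\dot\theta_t$. Hence
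\[
L'=\langle z,u\rangle=\|z\|^2-t\langle z,X\dot\theta_t\rangle=\|z\|^2+t\,\dot\theta_t^\top\bar H\dot\theta_t,
\qquad
K'=\sum_iw_iz_i\log w_i=t\langle z,u\rangle .
\]

(b) Optimality and (F1) give $L(t)+K(t)/|t|\le\wR(t;\theta_s)\le L(s)+K(s)/|t|$. The same holds with $s$ and $t$ exchanged. Thus
\[
\frac{K(t)-K(s)}{|t|}\le L(s)-L(t)\le\frac{K(t)-K(s)}{|s|},
\]
and $|s|<|t|$ forces $K(t)\ge K(s)$.

(c) The function $\sum_iw_i(s;\theta_s)f_i$ is $\bmin$-strongly convex and is stationary at $\theta_s$, where it equals $L(s)$. This gives the left inequality. The right one is trivial for $t=0$ and $t=+\infty$. For other $t$, (F1) bounds the middle term by $L(t)-(K(t)-K(s))/t$, and $K(t)\ge K(s)$ by (a).

Monotonicity of $L$ follows from (a), (b) and $L(t)\le F(t)\le F(0)=L(0)$ for $t<0$. For $t>0$, (c) gives $F(t)\le L(t)\le F(+\infty)$, which identifies the limit.
\end{proof}

The next lemma turns a sequence of parameters into a dataset. Each point is made much rarer than the previous one, so that it dominates the weights at its own tilt.

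\begin{lemma}[Realization]\label{lem:realize}
Let $A$ be as in Assumption~\ref{as:glm}. Let $y_0,\dots,y_k\in\R^d$, $a_j=\nabla A(y_j)$ and $D=\max_{i,j}|a_i-a_j|$. Suppose that, for some $\gamma>0$ and some integer $q\ge2$,
\[
y_j^\top(a_i-a_j)\ge\gamma\quad(i<j),\qquad
y_j^\top(a_i-a_j)\ge-\tfrac{q-2}2\,\gamma\,(i-j)\quad(i>j\ge1).
\]
For an integer $n\ge2$, take $n^{q^k-q^j}$ copies of each $a_j$ as the data, and put $b_j=(q^j-1)\log n$ and $t_j=2b_j/\gamma$. Then
\[
|\theta_{t_j}-y_j|\le\frac{kD}{n\bmin}\qquad(0\le j\le k).
\]
\end{lemma}

\begin{proof}
Let $W_i$ be the total weight of the copies of $a_i$ at tilt $\nu$ and parameter $\theta$. Then
\begin{equation}\label{eq:ratio}
\log(W_i/W_j)=b_j-b_i-\nu\,\theta^\top(a_i-a_j).
\end{equation}
Take $(\nu,\theta)=(t_j,y_j)$. For $i<j$, the right side is at most $-b_j\le-\log n$. For $i>j$, it is at most $b_j-b_i+(q-2)(i-j)b_j$; this includes $j=0$, where $t_0=b_0=0$. Since $b_i-b_j\ge(q-1)(i-j)q^j\log n$ and $b_j\le q^j\log n$, this is again at most $-\log n$. Therefore
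\[
|\nabla\wR(t_j;y_j)|=\Big|\sum_iW_i(a_j-a_i)\Big|\le kD/n,
\]
and strong convexity gives the claim.
\end{proof}

\begin{theorem}[Possible solution paths]\label{thm:order}
Under Assumption~\ref{as:glm}, $\theta_t^\top(\nabla A(\theta_s)-\nabla A(\theta_t))\ge0$ for $0\le s\le t$. Conversely, suppose $y_j^\top(\nabla A(y_i)-\nabla A(y_j))>0$ for $0\le i<j\le k$. For every $\varepsilon>0$, there are a dataset and tilts $0=t_0<\dots<t_k$ with $|\theta_{t_j}-y_j|<\varepsilon$ for all $j$.
\end{theorem}

\begin{proof}
For the first claim, substitute $\sum_iw_i(\nu;\theta_\nu)T_i=\nabla A(\theta_\nu)$, for $\nu=s,t$, into the right inequality of Lemma~\ref{lem:order}(c). For the second, apply Lemma~\ref{lem:realize} with $\gamma$ small, then $q$ large, then $n$ large.
\end{proof}

\section{The H\"older Tradeoff for GLMs}\label{app:holder}

Let $r_{\max}:=\max_{\theta\in\cC}|\theta|$ and $D:=\max_{i,j}|T_i-T_j|$.

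\begin{theorem}[H\"older tradeoff]\label{thm:holder}
Under Assumption~\ref{as:glm}, let $\tau\in[-\infty,+\infty]$ and $s,t\in\R$, with $t$ between $s$ and $\tau$. Suppose that $t\ge\min\{\tau,0\}$ or $\tau=+\infty$. Put $\eta:=r_{\max}\sqrt{2\bmax E_\tau(s)}$. Then
\begin{align}
E_\tau(t)&\le E_\tau(s)+\eta&&\text{if }\tau\le0,\label{eq:h1}\\
E_\tau(t)&\le(\bmax+\tau D^2/4)\,\eta/\bmin&&\text{if }0<\tau<+\infty,\label{eq:h2}\\
E_\tau(t)&\le D\sqrt{2\eta/\bmin}&&\text{if }0<\tau\le+\infty.\label{eq:h3}
\end{align}
\end{theorem}

For bounded data $E_\tau(s)$ is bounded, so \eqref{eq:h1} has the form given in Section~\ref{sec:main}.

\begin{proof}
\emph{The case $\tau\le0$.} We may assume that $\tau<t<s$, and that $\tau$ is finite, since $\tau=-\infty$ follows by (F2). We claim that
\begin{equation}\label{eq:key}
\wR(\tau;\theta_t)\le L(s)+\wR(\tau;\theta_s)-m(\tau;\theta_s).
\end{equation}
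If $s\ge0$, this follows from $\wR(\tau;\theta_t)\le F(t)\le F(s)\le L(s)$ and $\wR(\tau;\theta_s)\ge m(\tau;\theta_s)$. If $s<0$, then (F1), Lemma~\ref{lem:order}(b) and (F2) give in turn
\[
\wR(\tau;\theta_t)\le L(t)+\frac{K(t)}{|\tau|}\le L(s)+\frac{K(s)}{|\tau|}\le L(s)+\frac{\KL(w(\tau;\theta_s))}{|\tau|}.
\]
By (F1), this is \eqref{eq:key}.

For a GLM, $L(s)-m(\tau;\theta_s)=-\theta_s^\top\nabla\wR(\tau;\theta_s)$. Since $\tau\le0$, (F3) gives $\nabla^2\wR(\tau;\cdot)\preceq\bmax I$. A gradient step with step size $1/\bmax$ then shows that $|\nabla\wR(\tau;\theta_s)|^2\le2\bmax E_\tau(s)$. Substituting in \eqref{eq:key} proves \eqref{eq:h1}.

\emph{The case $\tau>0$.} First let $\tau$ be finite. The function $\wR(\tau;\cdot)-A$ is convex and $\nabla\wR(\tau;\theta_\tau)=0$. With the standard inequality for smooth convex functions, this gives
\[
E_\tau(s)\ge A(\theta_s)-A(\theta_\tau)-\nabla A(\theta_\tau)^\top(\theta_s-\theta_\tau)\ge\frac{|\nabla A(\theta_s)-\nabla A(\theta_\tau)|^2}{2\bmax}.
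\]
Let $A^*$ be the convex conjugate of $A$. For every real $\nu$,
\[
L(\nu)=A(\theta_\nu)-\theta_\nu^\top\nabla A(\theta_\nu)=-A^*(\nabla A(\theta_\nu)).
\]
Since $\nabla A^*=(\nabla A)^{-1}$, the function $A^*$ is $r_{\max}$-Lipschitz on $\conv\{T_i\}$. Hence $|L(s)-L(\tau)|\le\eta$, and this passes to the limit $\tau=+\infty$.

By monotonicity, $|L(t)-L(\tau)|\le\eta$ as well. Lemma~\ref{lem:order}(c) now yields
\[
|\theta_t-\theta_\tau|^2\le2\eta/\bmin .
\]
For finite $\tau$ we have $\nabla^2\wR(\tau;\cdot)\preceq(\bmax+\tau D^2/4)I$, which gives \eqref{eq:h2}. For any $\tau>0$, a subgradient of $\wR(\tau;\cdot)$ at $\theta_t$ is a difference of two points of $\conv\{T_i\}$. Convexity gives $E_\tau(t)\le D|\theta_t-\theta_\tau|$, and \eqref{eq:h3} follows.
\end{proof}

\begin{theorem}[Optimality]\label{thm:holdersharp}
For all small $\delta>0$ there are datasets as follows, with $r_{\max}$ and $D$ bounded as $\delta\to0$.
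\begin{itemize}
\item[(a)] For any $d\ge2$, any $A$ as in Assumption~\ref{as:glm} and any $\tau\in[-\infty,+\infty)$: an admissible dataset and tilts $\max\{\tau,0\}<t<s$ with $E_\tau(s)=O(\delta^4)$ and $E_\tau(t)=\Omega(\delta^2)$.
\item[(b)] For $d=2$ and $A=|\theta|^2/2$: an admissible dataset and tilts $0<s<t$ with $E_{+\infty}(s)\le9\delta^4$ and $E_{+\infty}(t)\ge\delta/2$.
\item[(c)] For $d=1$, $A=\theta^2/2$ and any $\tau\in\R$: a dataset, not required to satisfy Assumption~\ref{as:saddle}, and tilts $s<t<\min\{\tau,0\}$ with $E_\tau(s)=O(\delta)$ and $E_\tau(t)\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $f_a(\theta)=A(\theta)-\theta^\top a$. To \emph{pad} a dataset with finitely many points, replicate it many times and add each new point once. As the number of replicas grows, $\wR(\nu;\cdot)$ converges locally uniformly to its unpadded version for each finite $\nu$. So $F(\nu)$ converges, and so does $\theta_\nu$ if $\nu\ge0$.

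(a) Take orthonormal vectors $y_0,\xi$, let $c=2/\bmin$, and set
\[
a_0=\nabla A(y_0),\qquad a_1=a_0+\delta\xi-c\delta^2y_0,\qquad a_2=a_0-2c\delta^2y_0,\qquad y_j=(\nabla A)^{-1}(a_j).
\]
We have $|y_2-y_0|=O(\delta^2)$, and every $\theta\in\cC$ satisfies $|\theta-y_0|\le\delta/\bmin+O(\delta^2)$. Hence, up to errors $O(\delta^3)$,
\[
\theta^\top(a_0-a_1)\ge\delta^2/\bmin,\qquad\theta^\top(a_0-a_2)\ge2c\delta^2,\qquad y_2^\top(a_1-a_2)\ge c\delta^2 .
\]
All three quantities are positive for small $\delta$. Apply Lemma~\ref{lem:realize} and let $n\to\infty$. Then $t_1\to\infty$, and the frequency of $a_0$ tends to $1$, so Lemma~\ref{lem:saddle} applies. Also $\wR(\tau;\cdot)\to f_{a_0}$ uniformly on $\cC$; for $\tau=-\infty$ the two functions are equal there. Thus
\[
E_\tau(t_j)\to f_{a_0}(y_j)-f_{a_0}(y_0)=\Theta(|a_j-a_0|^2).
\]
Take $t=t_1$ and $s=t_2$ for a large $n$. To make the data span $\R^d$, pad with points so close to $a_2$ that all the $\gamma_j$ of Lemma~\ref{lem:saddle} remain positive.

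(b) Apply Lemma~\ref{lem:realize} to $y_0=(3,0)$, $y_1=(1,0)$ and $y_2=(1-2\delta^2,\delta)$. The smallest of the three inner products with $i<j$ is $y_2^\top(y_1-y_2)=\delta^2-4\delta^4>0$. Pad with $(x,0)$ and $(x,-1)$, where $x=1-4\delta^2$. In Lemma~\ref{lem:saddle}, every $\gamma_j$ is at least $2x-1>0$, so the dataset is admissible once $y_0$ is frequent enough.

The minimum of the max-loss is $-x^2/2$: it takes this value at $(x,0)$, and $f_{(x,0)}\ge-x^2/2$ everywhere. At $y_1$ the excess max-loss is $(1-x)^2/2=8\delta^4$. At $y_2$ it is at least $\delta$, because $f_{(x,-1)}(y_2)=f_{(x,0)}(y_2)+\delta$. Take $s=t_1$ and $t=t_2$, with $n$ and then the number of replicas large.

(c) Take the points $1$, $-1-\delta$ and $1+2\delta$, with multiplicities $nn'$, $n'$ and $1$. Choose $n$ so that, for every $n'\geq1$, $\wR(\tau;\theta)$ is within $\delta$ of $\theta^2/2-\theta$ on $[-2,2]\supseteq\cC$. Then
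\[
|E_\tau(\nu)-(\theta_\nu-1)^2/2|\le2\delta\qquad\text{for all }\nu\in\R .
\]
By (F2), as the tilt tends to $-\infty$, the minimizers tend to the data point of largest absolute value. So there is $t<\min\{\tau,0\}$ at which, without the third point, all minimizers are within $\delta$ of $-1-\delta$. For large $n'$, they are within $2\delta$ of it when the third point is included. Finally, choose $s<t$ so that $\theta_s$ is within $\delta$ of $1+2\delta$.
\end{proof}

\begin{corollary}
Fix $A$ as in Assumption~\ref{as:glm}. Relation \eqref{eq:claim} holds for all admissible datasets and all $t,\tau\in\R$ with $\theta_t\ne0$ if and only if $d=1$.
\end{corollary}

\begin{proof}
If $d=1$ and $\theta_t\ne0$, then $\dot\theta_t=-H^{-1}X^*X\theta_t\ne0$ and $\rho=\kappa=1$, so Theorem~\ref{thm:sign}(a) covers every $\tau$. If $d\ge2$, Theorem~\ref{thm:holdersharp}(a) gives $\max\{\tau,0\}<t<s$ with $E_\tau(s)<E_\tau(t)$. The derivative in \eqref{eq:claim} is then negative somewhere in $(t,s)$, necessarily at a nonzero solution.
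\end{proof}

\section{Total Reversal}\label{app:rev}

Under Assumption~\ref{as:convex}, define
\[
G:=\sup_{t\ge0}\max_i|\nabla f_i(\theta_t)|,\qquad B:=\sup_{t\ge0}\max_{i,j}\big(f_i(\theta_t)-f_j(\theta_t)\big).
\]
Both are finite, because the path is bounded by Lemma~\ref{lem:order}(c). For $\tau=\pm\infty$, the map $t\mapsto\wR(\tau;\theta_t)$ is locally Lipschitz, so $\Rev(\tau)$ is well defined.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as:convex},
\[
\int_0^\infty|\dot\theta_t|\,dt\le\Lambda:=\frac G{2\bmin}+\sqrt{\frac{2B\log(1+\log N)}{\bmin}} .
\]
If $\Phi:\R^N\to\R$ is $1$-Lipschitz for the maximum norm, then $\Phi(f_1(\theta_t),\dots,f_N(\theta_t))$ has total variation at most $G\Lambda$ on $[0,\infty)$. In particular, $\Rev(\tau)\le G\Lambda$ for every $\tau\in[-\infty,+\infty]$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:deriv} gives $|\dot\theta_t|\le G\|u\|/\bmin\le GB/(2\bmin)$. So we may assume $B>0$, and the interval $[0,1/B]$ contributes at most $G/(2\bmin)$ to the length.

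For larger tilts we use two bounds from Lemma~\ref{lem:order}:
\[
\int_0^\infty L'(t)\,dt=F(+\infty)-F(0)\le\max_if_i(\theta_0)-F(0)\le B,
\qquad
\int_0^\infty tL'(t)\,dt\le\log N .
\]
With $\omega(t)=1/B+t/\log N$, they give $\int_0^\infty\omega L'\le2$. By Lemma~\ref{lem:order}(a) and the Cauchy--Schwarz inequality,
\[
\Big(\int_{1/B}^\infty|\dot\theta_t|\,dt\Big)^2
\le\frac1{\bmin}\int_{1/B}^\infty\omega L'\,dt\int_{1/B}^\infty\frac{dt}{t\,\omega(t)}
\le\frac{2B\log(1+\log N)}{\bmin}.
\]
This bounds the length. The remaining claims hold because each loss changes at rate at most $G|\dot\theta_t|$, and each tilted loss is a $1$-Lipschitz function of the loss vector.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d=2$ and $A=|\theta|^2/2$. There is an absolute constant $c>0$ such that, for every large $N$, some admissible dataset of at most $N$ points in the disc of radius $2$ satisfies
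\[
\Rev(\tau)\ge c\sqrt{\log\log N}\qquad\text{for all }\tau\in[-\infty,+\infty].
\]
For this dataset $\bmin=1$, $G\le4$ and $B\le8$.
\end{theorem}

\begin{proof}
Let $k$ be a large multiple of $8$. All asymptotics are as $k\to\infty$ and are uniform in $\tau$.

\emph{The dataset.} Let $a_j=r_j(\cos\varphi_j,\sin\varphi_j)$, where $r_0=2$, $\varphi_0=0$ and
\[
r_j=1-\frac j{2k},\qquad\varphi_j=\frac1{10}\Big(\frac jk+\frac{(-1)^j}{\sqrt k}\Big)\qquad(1\le j\le k).
\]
These points zigzag along an inward spiral. For distinct $i,j\ge1$, we have $|\varphi_i-\varphi_j|\le0.3\sqrt{|i-j|/k}$, so $1-\cos(\varphi_i-\varphi_j)\le0.045\,|i-j|/k$. Therefore
\[
a_j^\top(a_i-a_j)=r_j\Big(\frac{j-i}{2k}-r_i\big(1-\cos(\varphi_i-\varphi_j)\big)\Big)
\]
is at least $1/(5k)$ if $i<j$, and at least $-3(i-j)/(5k)$ if $i>j$. Also,
\begin{equation}\label{eq:dom}
a_l^\top(a_0-a_j)\ge r_l(2\cos\varphi_l-1)\ge0.4\qquad(l\ge0,\ j\ge1).
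\end{equation}
Apply Lemma~\ref{lem:realize} with $y_j=a_j$, $\gamma=1/(5k)$, $q=8$ and $n=k^3$. It gives $|\theta_{t_j}-a_j|\le4/k^2$, for a dataset of size at most $(k+1)k^{3\cdot8^k}\le\exp(e^{3k})$. Since $p_j/p_0\le k^{-3}$ for $j\ge1$, inequality \eqref{eq:dom} and Lemma~\ref{lem:saddle} show that the dataset is admissible.

\emph{Every tilted loss detects part of the zigzag.} Let $\tau$ be finite. Consider $\theta=r(\cos\varphi,\sin\varphi)$ with $1/2\le r\le1$ and $|\varphi|\le1/5$. With $W_i$ the total weight of $a_i$ at $(\tau,\theta)$,
\begin{equation}\label{eq:angular}
\partial_\varphi\wR(\tau;\theta)=r\sum_iW_ir_i\sin(\varphi-\varphi_i).
\end{equation}
Below, $c_1>0$ is an absolute constant.

Suppose first that $\tau\le b_{k/2}/4$. We have $0\le\theta^\top(a_0-a_i)\le2$. Comparing with $a_0$ in \eqref{eq:ratio} gives $W_i\le e^{-b_{k/2}/2}$ for $i\ge k/2$. All but $o(1)$ of the weight therefore lies at angles $\varphi_i\le0.05+o(1)$. So \eqref{eq:angular} is at least $c_1$ for $\varphi\ge0.07$. This range contains $\varphi_j$ for all $j\in J:=\{3k/4,\dots,k\}$.

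Suppose next that $\tau>b_{k/2}/4$. For $l=3k/8$ and $i\le k/4$,
\[
\theta^\top(a_i-a_l)\ge r\Big(\frac78\cos\frac14-\frac{13}{16}\Big)\ge\frac1{60}.
\]
Comparing with $a_l$ in \eqref{eq:ratio} gives $W_i\le\exp(b_l-b_{k/2}/240)$, and $b_l\le8^{-k/8}b_{k/2}$. All but $o(1)$ of the weight therefore lies at angles $\varphi_i\ge0.025-o(1)$. So \eqref{eq:angular} is at most $-c_1$ for $\varphi\le0.015$. This range contains $\varphi_j$ for all $j\in J:=\{1,\dots,k/8\}$.

\emph{Adding the reversals.} From $a_j$ to $a_{j+1}$, for $j\ge1$, the angle changes by $(-1)^{j+1}/(5\sqrt k)+O(1/k)$ and the radius by $O(1/k)$. Moreover, $\wR(\tau;\cdot)$ is $4$-Lipschitz on the disc. In both cases, the increments
\[
\wR(\tau;\theta_{t_{j+1}})-\wR(\tau;\theta_{t_j})\qquad(j,j+1\in J)
\]
therefore alternate in sign and have absolute value at least $c_1/(10\sqrt k)$. By (F2), the same holds for $\tau=\pm\infty$.

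At most one interval $(t_j,t_{j+1})$ contains $\tau$. Of two consecutive intervals on the same side of $\tau$, one has an increment of the sign counted by $\Rev(\tau)$. Hence
\[
\Rev(\tau)\ge\Big(\frac k{16}-O(1)\Big)\frac{c_1}{10\sqrt k}=\Omega(\sqrt k).
\]
Taking $k$ to be the largest multiple of $8$ with $3k\le\log\log N$ completes the proof.
\end{proof}

\end{document}
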